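\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\RE{\textsc{Random Edge}}

\title{Light and Heavy Edges:\\ A Short Analysis of \RE\\ in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f(n)$ be the largest expected number of \RE\ pivots on a
$3$-dimensional linear program with $n$ constraints. Kaibel, Mechtel,
Sharir and Ziegler proved that $1.3445\,n\le f(n)\le 1.4943\,n$ for
large~$n$. We replace their case analysis by one counting lemma, and we
generate the examples by one recursion. The resulting proof is shorter,
and it gives the stronger bounds
\[
  1.3484\cdot n\ \le\ f(n)\ \le\ 1.4\cdot n
\]
for large~$n$.
\end{abstract}

\section{Introduction}

Under the \RE\ rule, the simplex algorithm is a random walk: it leaves
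each vertex along an improving edge, all such edges being equally likely.
In general dimension this walk can be superpolynomially long (Friedmann,
Hansen and Zwick~\cite{FHZ}); for upper bounds see G\"artner and
Kaibel~\cite{GK}. In dimension three its length is at most linear in the
number of constraints, and the question is to find the worst-case
coefficient.

We work in the setting of Kaibel, Mechtel, Sharir and
Ziegler~\cite{KMSZ03}. A linear program is a simple $3$-polytope with
$n\ge4$ facets whose vertices have distinct heights. Its $3n-6$ edges are
directed downwards. Apart from the top vertex $v_{\max}$ and the bottom
vertex $v_{\min}$, each of the $2n-4$ vertices has one or two outgoing
edges, and is accordingly called a \emph{$1$-vertex} or a
\emph{$2$-vertex}. Counting edges shows that there are $n-3$ of each
kind. We write $E(v)$ for the expected number of steps from $v$ to
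$v_{\min}$, and $f(n)$ for the maximum of $E(v)$ over all such programs
and all starting vertices.

The main result of~\cite{KMSZ03}, namely $1.3445\,n\le f(n)\le1.4943\,n$
for large~$n$, comes from the two estimates
\begin{align}
 f(n)&\ \ge\ \frac{1721}{1280}\,n-\frac{4722}{1280}
   &&\text{for } n=10k+2\ge12, \label{eq:oldlow}\\
 f(n)&\ \le\ \frac{130}{87}\,n-\frac{115}{29}
   &&\text{for } n\ge4. \label{eq:oldup}
\end{align}
Most of the work goes into~\eqref{eq:oldup}. It is proved by an induction
whose step splits into some two dozen local configurations, each
contributing a constraint to an auxiliary linear program. The journal
version~\cite{KMSZ05} keeps this proof, with $24$ cases, and raises the
lower coefficient to $\frac{1897}{1408}>1.3473$. We know of no later
improvement or simplification.

In Section~\ref{sec:low} we recover both lower bounds and improve the
coefficient slightly, to $\frac{4833}{3584}>1.3484$
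(Theorem~\ref{thm:low}). The plan of that section, cutting off vertices
along a ``backbone,'' is taken from~\cite{KMSZ03,KMSZ05}. What we add is a
recursion that builds the examples and evaluates them at the same time.

Our main contribution is in Section~\ref{sec:up}, which can be read
independently. There we prove that
\[
  f(n)\ \le\ \frac75\,n-3,
\]
and also that~\eqref{eq:oldup} holds for every $n\ge4$
(Theorem~\ref{thm:up}). As in the lower bound computations
of~\cite{KMSZ03}, we view $E(v)$ as the sum of the probabilities with
which the edges are used. The new observation is that $3$-connectivity
forces an unlikely edge to end between any two very likely ones. So the
average probability is at most $\frac12$, which already gives the
coefficient~$\frac32$. Comparing different thresholds for ``unlikely''
then gives~$\frac75$.

\section{Lower Bounds}\label{sec:low}

To \emph{cut} a vertex $v$, choose a point close to $v$ on each of its
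three edges, and truncate the polytope by the plane through these points.
This adds one facet, replaces $v$ by a triangle, and preserves the
directions of the old edges. The points on edges entering $v$ are higher
than those on edges leaving~$v$; subject to this, we may prescribe the
order of their heights. All our examples arise from a tetrahedron by
cuts, so they are linear programs by construction.

\subsection{Funnels}

Let $v$ be a $1$-vertex. Call one of its incoming edges the \emph{main}
edge, and the other the \emph{side} edge. A \emph{funnel} is a
configuration that replaces $v$ after a sequence of cuts, applied to $v$
and to vertices created from it. It has \emph{type} $(c;\alpha,\beta)$ if
it takes $c$ cuts, and if the expected number of its vertices visited is
$\alpha$ for a walk arriving on the main edge, and $\beta$ for a walk
arriving on the side edge. The uncut vertex is a funnel $O$ of type
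$(0;1,1)$. A funnel has only one exit, so inserting it does not affect the
walk elsewhere.

\begin{lemma}\label{lem:funnel}
Let $F_1,F_2$ be funnels of types $(c_1;\alpha_1,\beta_1)$ and
$(c_2;\alpha_2,\beta_2)$, let $r\ge1$ be an integer, and put
$\varepsilon=2^{-r}$. Then there is a funnel $[r;F_1,F_2]$ with
$c=r+c_1+c_2$ and
\[
 \alpha=r+\tfrac12-\varepsilon+(1-\varepsilon)(\alpha_1+\alpha_2)
        +\varepsilon\beta_2,\qquad \beta=\beta_1+\alpha_2 .
\]
\end{lemma}

\begin{proof}
Cut $v$ so that the highest new vertex lies on the main edge. Let $w$ be
the new vertex on the side edge, and $z$ the one on the outgoing edge.
Now cut the highest vertex of the configuration $r-1$ more times, always
placing the lowest new vertex on the branch towards~$w$. The result is a
ladder, formed by two paths
\[
 a_1\to a_2\to\dots\to a_r\to z,\qquad
 a_1\to b_2\to\dots\to b_r\to w\to z
\]
and the rungs $a_i\to b_i$ for $2\le i\le r$. Here it is for $r=4$:
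\begin{center}
\begin{tikzpicture}[x=1.45cm,y=1.15cm,>=stealth]
 \node (m) at (-0.2,0) {\small main};
 \foreach \i in {1,2,3,4} {\node (a\i) at (\i,0) {$a_{\i}$};}
 \foreach \i in {2,3,4} {\node (b\i) at (\i,1) {$b_{\i}$};}
 \node (w) at (5,1) {$w$};
 \node (z) at (6,0) {$z$};
 \node (s) at (5,2) {\small side};
 \node (o) at (7,0) {};
 \foreach \s/\t in {m/a1,a1/a2,a2/a3,a3/a4,a4/z,a1/b2,b2/b3,b3/b4,%
   b4/w,w/z,a2/b2,a3/b3,a4/b4,s/w,z/o} {\draw[->] (\s)--(\t);}
\end{tikzpicture}
\end{center}
Replace $w$ by $F_1$ and $z$ by $F_2$, taking the main edges on the second
path.

A walk from $a_1$ visits $a_i$ with probability $2^{1-i}$, and $b_i$ with
probability $1-2^{-i}$. These numbers add up to $r+\frac12-\varepsilon$.
With probability $\varepsilon$ the walk then enters $F_2$ by its side
edge; otherwise it passes through both $F_1$ and $F_2$ by their main
edges. This gives~$\alpha$. A walk arriving on the side edge of $F_1$
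goes on to the main edge of $F_2$, which gives~$\beta$.
\end{proof}

\paragraph{Example 1.}
The lemma yields the funnels
\[
 T=[1;O,O],\qquad A=[2;O,O],\qquad B=[2;O,T]
\]
of types $(1;\frac52,2)$, $(2;4,2)$ and $(3;\frac{43}8,\frac72)$. Hence
$[4;A,B]$ has $c=9$ and
\[
 \alpha=\frac{71}{16}+\frac{15}{16}\cdot\frac{75}{8}
        +\frac1{16}\cdot\frac72=\frac{1721}{128}.
\]
These are the size and the cost of the best configuration
in~\cite{KMSZ03}, which was found by enumeration. This example is all
that is needed for~\eqref{eq:oldlow}.

\paragraph{Example 2.}
If the main and side edges of a $1$-vertex are used with probabilities
$x$ and~$y$, then inserting a funnel there adds $(\alpha-1)x+(\beta-1)y$
expected visits. In a ladder, replacing $b_4$ by $T$ thus adds
$\frac32\cdot\frac78+\frac1{16}=\frac{11}8$, and replacing $b_5$ by $A$
adds $3\cdot\frac{15}{16}+\frac1{32}=\frac{91}{32}$. The first
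replacement, made in $[4;A,B]$, gives the values $c=10$ and
$\alpha=\frac{1897}{128}$ of~\cite{KMSZ05}. Both replacements, made in
$[5;A,B]$, give $c=13$ and
\[
 \alpha=\frac{175}{32}+\frac{31}{32}\cdot\frac{75}{8}
   +\frac1{32}\cdot\frac72+\frac{11}8+\frac{91}{32}=\frac{4833}{256}.
\]

\subsection{Funnels in Series}

\paragraph{The backbone.}
Following~\cite{KMSZ03}, for $k\ge2$ we build a polytope with $k+2$
facets and a directed path that consists of $k-1$ $1$-vertices followed
by~$v_{\min}$. For $k=2$ take a tetrahedron. To pass from $k$ to $k+1$,
cut the first vertex of the path; the two lower new vertices take its
place.

Now replace each vertex of this path by a funnel of type
$(c;\alpha,\beta)$ with $c\ge1$, using the edges of the path as main
edges. At $v_{\min}$ one of the other two edges stands in for the exit.
The same cuts can be made there, since at the bottom vertex every order
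of heights is available. We obtain $k(c+1)+2$ facets, and a walk started
at the lower end of the main edge of the first funnel takes $k\alpha-1$
steps in expectation. These values are also achieved for $k=1$: the three
lower vertices of a tetrahedron already form the triangle of the first
cut, and we make the remaining $c-1$ cuts.

Finally, cutting $v_{\max}$ adds a facet without changing the walk. Thus
we have the following result.

\begin{theorem}\label{thm:low}
If there is a funnel of type $(c;\alpha,\beta)$ with $c\ge1$, then
\[
 f(n)\ \ge\ \alpha\Big\lfloor\frac{n-2}{c+1}\Big\rfloor-1
 \qquad\text{for all } n\ge c+3 .
\]
In particular, Example~1 gives~\eqref{eq:oldlow}, and Example~2 gives
$f(n)\ge\frac{4833}{3584}\,n-O(1)$.
\end{theorem}

\section{Upper Bounds}\label{sec:up}

The central estimate is the following.

\begin{theorem}\label{thm:core}
Every vertex $v\ne v_{\max}$ satisfies $E(v)\le\frac75\,n-4$.
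\end{theorem}

A walk from $v_{\max}$ reaches such a vertex in one step. This gives the
first bound of the next theorem. The second bound follows from the first
when $n\ge11$; at the end of the section we check it for all~$n$.

\begin{theorem}\label{thm:up}
For every $n\ge4$,
\[
 f(n)\le\frac75\,n-3\qquad\text{and}\qquad
 f(n)\le\frac{130}{87}\,n-\frac{115}{29}.
\]
\end{theorem}

We use one classical fact: the graph of a $3$-polytope is $3$-connected
(Balinski's theorem, see~\cite[Lect.~3]{Z}). So at least three edges join
any nonempty proper set of vertices to its complement.

Fix the starting vertex $v\ne v_{\max}$. The \emph{flow} $p$ of a vertex
or an edge is the probability that the walk uses it. The flow of a vertex
other than $v_{\min}$ is divided equally among its outgoing edges. Since
the walk descends, the edges crossing a horizontal plane that contains no
vertex have total flow at most~$1$.

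For a threshold $0<t\le\frac12$, call a vertex or an edge \emph{light} if
its flow is less than~$t$, and call an edge \emph{heavy} if its flow is
more than $1-t$. All edges at a light vertex are light. Let $L(t)$,
$H(t)$ and $V(t)$ be the numbers of light edges, heavy edges and light
vertices, and put
\[
  D(t)=L(t)-H(t).
\]
An edge of flow $p\le\frac12$ is light for an interval of thresholds of
length $\frac12-p$, and is never heavy. An edge of flow $p\ge\frac12$ is
heavy for an interval of length $p-\frac12$, and is never light. Summing
over all edges, we get
\begin{equation}\label{eq:int}
 E(v)\ =\ \sum_e p(e)\ =\ \frac{3n-6}{2}-\int_0^{1/2}D(t)\,dt .
\end{equation}

\begin{lemma}\label{lem:key}
For $0<t\le\frac12$ we have $D(t)\ge V(t)+2$.
\end{lemma}

\begin{proof}
Let $h=H(t)$. No horizontal plane is crossed by two heavy edges. So we
can list the heavy edges as $e_i=(y_i\to x_i)$, $1\le i\le h$, in such a
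way that, in order of height,
\[
 v=:x_0\ \ge\ y_1>x_1\ \ge\ y_2>x_2\ \ge\ \dots\ \ge\ y_h>x_h .
\]
None of these vertices is light. Let $e_0$ be an edge that ends in~$x_0$;
it has flow~$0$. For $0\le i\le h$, let $\Pi_i$ be a horizontal plane
just above~$x_i$. Every edge other than $e_i$ that crosses $\Pi_i$ is
light: for $i\ge1$ because $e_i$ is heavy, and for $i=0$ because the walk
starts below~$\Pi_0$.

For $1\le i\le h$, let $X_i$ be the set of non-light vertices $u$ with
$x_{i-1}\ge u\ge y_i$. We claim that
\begin{center}
\emph{some light edge other than $e_0$ ends in a vertex of $X_i$.}
\end{center}
Suppose not. An edge entering $X_i$ from outside either crosses
$\Pi_{i-1}$ or starts at a light vertex, so $e_{i-1}$ is the only such
edge. Hence a walk that has left $X_i$ cannot return, and the edges
leaving $X_i$ have total flow at most~$1$. One of them is the heavy
edge~$e_i$, so the others form a set $S$ of total flow less than~$t$. By
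$3$-connectivity, $S$ is not empty. Let $u\in X_i$ be the upper end of an
edge of~$S$. The outgoing edges of $u$ have equal flow, so they are all
light. By our assumption they all leave~$X_i$, and so they all belong
to~$S$. Thus $p(u)<t$, contrary to $u\in X_i$. This proves the claim.

Now we collect the following light edges.
\begin{itemize}
\item Above $\Pi_h$: the $h$ edges given by the claim, and one incoming
  edge for each light vertex above $\Pi_h$ other than~$v_{\max}$. Their
  lower ends are distinct.
\item Below $\Pi_h$: one outgoing edge for each light vertex
  below~$\Pi_h$. (Note that $v_{\min}$ is not light.)
\item Crossing $\Pi_h$: two edges other than $e_h$, which exist by
  $3$-connectivity.
\end{itemize}
These are $h+(V(t)-1)+2$ different edges, and the light edge $e_0$ is not
among them. Hence $L(t)\ge h+V(t)+2$.
\end{proof}

Since $v_{\max}$ is light, the lemma gives $D(t)\ge3$, and with
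\eqref{eq:int} this already shows that $E(v)<\frac32n$. To do better, we
show that $D$ cannot be small at both a low and a high threshold.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $0<\delta<\frac15$. We exclude the finitely many $\delta$ for which
some vertex has flow exactly $1-\delta$. Let $s$ be the number of
$2$-vertices with flow more than $1-\delta$.

At the threshold $\frac{1-\delta}2$, each of the other $n-3-s$
$2$-vertices has two light outgoing edges, and $v_{\max}$ has three. A
heavy edge must start at one of the $n-3$ $1$-vertices. Therefore
\begin{equation}\label{eq:high}
 D\big(\tfrac{1-\delta}2\big)\ \ge\ 2(n-3-s)+3-(n-3)\ =\ n-2s .
\end{equation}

At the threshold $\delta$, the unique incoming edge of each of the $s$
vertices is heavy, unless that vertex is~$v$. So
$L(\delta)\ge H(\delta)+3\ge s+2$. On the other hand, an edge of flow
less than $\delta$ starts at a vertex of flow less than~$2\delta$, and
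only $v_{\max}$ has more than two outgoing edges. So
$L(\delta)\le2V(2\delta)+1$, and Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:low}
 2D(2\delta)\ \ge\ 2V(2\delta)+4\ \ge\ L(\delta)+3\ \ge\ s+5 .
\end{equation}

Adding twice \eqref{eq:low} to \eqref{eq:high} eliminates~$s$:
\[
 4D(2\delta)+D\big(\tfrac{1-\delta}2\big)\ \ge\ n+10 .
\]
We integrate this over $0<\delta<\frac15$ and obtain
\[
 2\int_0^{2/5}D(t)\,dt+2\int_{2/5}^{1/2}D(t)\,dt\ \ge\ \frac{n+10}5 .
\]
By~\eqref{eq:int}, then,
$E(v)\le\frac{3n-6}2-\frac{n+10}{10}=\frac75\,n-4$.
\end{proof}

\paragraph{Small programs.}
For the second bound of Theorem~\ref{thm:up}, only the start at
$v_{\max}$ is not covered by Theorem~\ref{thm:core}. If $j\ge1$ vertices
lie above~$v$, then $V(t)\ge j$, so \eqref{eq:int} and
Lemma~\ref{lem:key} give $E(v)\le\frac12(3n-8-j)$. Apply
Theorem~\ref{thm:core} to the highest neighbor of $v_{\max}$, and this
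estimate, with $j\ge2$ and $j\ge3$, to the other two:
\[
 E(v_{\max})\ \le\ 1+\frac13\Big(\frac75\,n-4+\frac{3n-10}2
   +\frac{3n-11}2\Big)\ =\ \frac{22}{15}\,n-\frac{23}6 .
\]
This is smaller than $\frac{130}{87}n-\frac{115}{29}$ by
$\frac{4}{145}n-\frac{23}{174}$, which is positive for $n\ge5$. For $n=4$
the polytope is a tetrahedron, and
$E(v_{\max})=\frac{11}6<\frac{175}{87}$. This completes the proof of
Theorem~\ref{thm:up}.

\section{Discussion}

The induction in~\cite{KMSZ03} bounds $E(v)$ by a weighted count of the
vertices not higher than~$v$. We neither use nor reprove that auxiliary
estimate. The authors suggest in their closing section that one might
gain from $1$-vertices that have a neighbor above the start.
Lemma~\ref{lem:key} is in this spirit: an edge from above the start has
flow~$0$, and the lemma takes all edges of small flow into account,
wherever they begin.

Like the earlier proof, ours makes no use of planarity beyond the count
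of vertices. Theorem~\ref{thm:core} holds for every $3$-connected cubic
graph on $2n-4$ vertices with an acyclic orientation that has one source
and one sink.

Theorem~\ref{thm:core} is sharp for $n=5$, where the funnel $A$ gives
$E(v)=3$. We do not claim that either of the coefficients
$\frac{4833}{3584}$ and $\frac75$ is optimal; the asymptotic value of
$f(n)/n$ remains open.

\begin{thebibliography}{9}

\bibitem{FHZ}
O.~Friedmann, T.~D. Hansen, and U.~Zwick,
\emph{Subexponential lower bounds for randomized pivoting rules for the
simplex algorithm}, in Proc.\ 43rd ACM Symposium on Theory of Computing,
2011, pp.~283--292.

\bibitem{GK}
B.~G\"artner and V.~Kaibel,
\emph{Two new bounds for the Random-Edge simplex algorithm},
SIAM J. Discrete Math., 21 (2007), pp.~178--190; arXiv:math/0502025.

\bibitem{KMSZ03}
V.~Kaibel, R.~Mechtel, M.~Sharir, and G.~M. Ziegler,
\emph{The Random Edge rule on three-dimensional linear programs}
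(extended abstract), 2003; arXiv:math/0301076.

\bibitem{KMSZ05}
V.~Kaibel, R.~Mechtel, M.~Sharir, and G.~M. Ziegler,
\emph{The simplex algorithm in dimension three},
SIAM J. Comput., 34 (2005), pp.~475--497; arXiv:math/0309351.

\bibitem{Z}
G.~M. Ziegler, \emph{Lectures on Polytopes},
Graduate Texts in Mathematics 152, Springer, New York, 1995.

\end{thebibliography}

\end{document}
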